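# A Quasi-Polynomial Approximation Scheme for Few Assigned Agents among Unassigned Agents on Bounded-Degree, Short-Corridor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Multi-Agent Path Finding with unassigned agents (MAPF-UA), routing the unassigned agents is a flow problem once the assigned-agent paths are known. Choosing those paths is harder, because the unassigned agents can have exponentially many configurations even when only one agent has a target. This article proposes cut-guided bisection (CGB), which avoids this exponential factor at a small loss in service time. Fix the number of assigned agents, the maximum degree, the length of the longest corridor, and $\varepsilon>0$. On an $N$-vertex graph with any number of unassigned agents, CGB runs in time $2^{O(\log^7N)}$. It either detects infeasibility or returns a conflict-free plan whose sum of service time is at most $1+\varepsilon$ times the optimum $C^*$. The time remains quasi-polynomial when these three parameters and $1/\varepsilon$ are polylogarithmic in $N$. Without the corridor bound, the same cost guarantee holds for feasible instances if at most $\varepsilon C^*$ edge conflicts are permitted. The main tool is that, in these regimes, polylogarithmically many short cut descriptions determine an adequate intermediate configuration of all unassigned agents.

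## I. Introduction

A robot fleet often has many more members than current tasks. The idle robots need no destinations, but they must make room for the working ones. MAPF-UA [1] models this situation with $n$ assigned agents and $m$ unassigned agents on an $N$-vertex graph. We study the sum of service time (SST), which adds up the last-arrival times of the assigned agents.

Jin et al. [2] identified an asymmetry in this problem. For fixed assigned-agent paths, one flow computation routes all unassigned agents. Their algorithm, FOCBS, therefore searches over assigned-agent paths only and branches on a minimum cut when the flow fails. It is SST-optimal and scales well with $m$ in experiments, but its analysis shows only that the search is finite on feasible instances. This leaves a basic question: if few agents are assigned, can good paths be found without exponential search, however many agents are unassigned?

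Earlier results do not answer this question. SAT-based solvers for MAPF-UA [3] come with no subexponential bound. Work on a few robots among many movable obstacles [4]–[6] minimizes the number of moves, an objective in which simultaneous motion saves nothing. Parameterized algorithms for makespan [7] that use the number of agents count all of them. Flow algorithms [8] require the agents to be interchangeable. We know of no earlier approximation scheme for SST with unbounded $m$, even on the graphs considered here.

A natural approach is to split the plan at its middle time and solve the halves separately. The assigned agents have few possible positions at that time, but the unassigned agents have too many. We construct a suitable configuration instead of enumerating them. We start from a network that ignores the assigned agents and correct it with a few *interval cuts*, each of which tightens a whole family of cut inequalities. A logarithmic number of correction rounds suffices.

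Several ingredients are classical. Midpoint recursion follows Savitch [9] and its use in approximation by Chekuri and Pál [10]. Nested minimum cuts come from lattice monotonicity [11], and our measure of progress is that of projection methods [12]. Spending a little time to simplify a flow over time follows Fleischer and Skutella [13]. Exchanging two agents at a junction is the primitive of Push and Swap [14].

The article makes three contributions. Here $\Delta$ is the maximum degree, and $c$ is the largest number of vertices on a path whose vertices all have degree at most two.

1. We show that deleting $r$ unit arcs changes a network's cut function by a difference of two monotone functions bounded by $r$. This yields a short list of midpoint configurations, computed without knowing which arcs are deleted.
2. We give a deterministic $(1+\varepsilon)$-approximation for SST with running time $2^{\mathrm{poly}(n,\Delta,c,1/\varepsilon,\log N)}$. Nothing is assumed about the number or placement of unassigned agents.
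3. We remove $c$ from the running time when at most $\varepsilon C^*$ edge conflicts are permitted.

Section II defines the problem. Section III presents CGB and its analysis. Section IV discusses the limits of the result.

## II. Problem Formulation

**Definition 1 (MAPF-UA).** An instance has an undirected graph $G=(V,E)$, assigned agents $a_1,\dots,a_n$ with starts $s_i$ and targets $g_i$, and $m$ unassigned agents with start set $\hat S$. All starts are distinct. In each step, every agent waits or crosses an edge. Two agents have a *vertex conflict* if they share a vertex, and an *edge conflict* if they cross one edge in opposite directions in the same step. A plan is feasible if it has no conflict, all agents eventually stop, and each $a_i$ stops at $g_i$.

Agents may thus follow one another and rotate around cycles, as in [2]. Let $t_i^{\mathrm{last}}$ be the first time from which $a_i$ stays at $g_i$. Then $\mathrm{SST}=\sum_i t_i^{\mathrm{last}}$, and $C^*$ is its minimum over feasible plans. Components of $G$ can be treated separately, so we assume that $G$ is connected, $N\ge2$, and $n\ge1$. A vertex without an agent is *free*.

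**Definition 2 (Corridor length).** A *corridor* is a path whose vertices all have degree at most two in $G$. The corridor length $c$ is the largest number of vertices in a corridor, or zero if there is none.

An obstacle-free grid with at least three rows and columns has $c=1$. In a warehouse with one-cell aisles, $c$ depends on the size of a shelf block and not on the number of blocks. Small $c$ still allows arbitrarily many bridges and bottlenecks.

**Remark 1 (Unassigned agents matter when $c$ is small).** Attach a leaf to each vertex of a path $v_0,\dots,v_L$ with $L\ge2$, so that $\Delta=3$ and $c=2$. Let one assigned agent travel from $v_0$ to $v_L$, with $h$ free vertices in the graph. Count the free path vertices and leaves whose index exceeds the agent's. A forward step lowers this count by at least one, a backward step raises it by at most two, and any other step raises it by at most one. Forward steps outnumber backward steps by $L$, so at least $L-h$ steps are not forward. Every feasible plan therefore has $\mathrm{SST}\ge2L-h$, although the distance is $L$.

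We first solve a deadline version. Given nonnegative integers $D_1,\dots,D_n$ with $T=\max_iD_i\ge1$, a plan *meets the deadlines* if $t_i^{\mathrm{last}}\le D_i$ for all $i$. Agent $a_i$ is *finished* at time $t$ if $D_i\le t$. Let $G_t$ be $G$ without the targets of the agents finished at time $t$.

For a vector $y$, write $y(X)=\sum_{v\in X}y(v)$. We use three known facts.

- **(F1)** Supplies and demands of equal total can be routed in a network if and only if the net supply of every node set is at most the capacity leaving it [15]. With integer data, a feasible min-cost flow problem has an integral optimum, computable in polynomial time [16].
- **(F2)** Convex quadratic programs with rational data are solvable exactly in polynomial time [17].
- **(F3)** If one placement of labeled agents is reachable from another in this motion model, it is reachable in $N^{O(1)}$ steps [18]. Hence $C^*\le N^{O(1)}$ for every feasible instance.

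## III. CGB Algorithm

CGB first finds assigned-agent paths together with a fractional flow of unassigned agents. This flow may have small discontinuities at the splitting times. CGB then removes the discontinuities at the cost of a few exchanges between adjacent agents. On graphs with short corridors, each exchange is finally replaced by conflict-free moves.

The algorithm has two parameters, an integer $q\ge0$ and a rational $\zeta\in(0,1/2]$, chosen in Theorem 1. Put

$$
p=n+n\Delta q,\qquad \eta=\frac{\zeta}{n^2},\qquad \theta=\frac{\zeta\eta}{5\Delta},
$$

$$
J=\lceil2\log_2N\rceil,\qquad
\ell_0=\left\lceil\frac{(J+2)\lceil\log_2(2T)\rceil}{\theta}\right\rceil,\qquad
k=4p\ell_0 .
$$

### A. Bisection over Assigned-Agent States

A *state* at time $t$ places the assigned agents on distinct vertices, with finished agents on their targets. It also designates at most $n\Delta q$ other vertices as *marked*. Marked vertices are kept free and later provide room for exchanges. The remaining vertices form the *open set* $O_t$, so $|V\setminus O_t|\le p$.

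Consider consecutive states between which the assigned agents wait or move without conflicting with one another. Their moves form vertex-disjoint directed cycles and maximal directed paths. We call these paths *trains*. There are two kinds of arcs in $O_t\times O_{t+1}$.

- An *ordinary arc* is a pair $(u,v)$ such that $u=v$, or $uv\in E$ and no assigned agent moves from $v$ to $u$.
- A *bypass* is a pair $(v_d,v_0)$ such that $v_0\to\dots\to v_d$ is a train whose component of $G_t$ contains at least $q$ marked vertices at time $t$.

The step is *legal* if these arcs contain a perfect matching between $O_t$ and $O_{t+1}$. An *itinerary* is a sequence of states with legal steps.

A *flow along an itinerary* assigns nonnegative weights to its **ordinary** arcs, is conserved at interior times, and carries at most one unit through each vertex at each time. Its occupancy at time $t$ is a vector $x_t\in[0,1]^{O_t}$.

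We next define the permitted discontinuities. For an open set $O$, the graph $G[O]$ has at most $p\Delta$ components. In each component, fix by a deterministic rule a rooted spanning tree and its depth-first preorder. Join consecutive vertices of each order by a *link*. Define

$$
b(X)=\text{the number of links with exactly one end in }X .
$$

The function $b$ is submodular, and $b(X)=0$ exactly when $X$ is a union of components. Let $W(w)$ be the set of vectors in $\mathbb R^O$ that, in each component, have total zero and all prefix sums in $[-w,w]$. These are exactly the net supplies that can be routed on links of capacity $w$.

An *anchor* at time $t$ consists of a state, a vector $y\in\mathbb Z^{O_t}$ of total $m$, and an integer radius $w\ge0$. A flow *respects* it if $x_t-y\in W(w)$. An initial anchor has the assigned agents at their starts, no marked vertex in $\hat S$, $y=\mathbf 1_{\hat S}$, and $w=0$. A final anchor is just a state at time $T$ and imposes no condition on $x_T$. A *segment* between two anchors is an itinerary joining their states, together with a flow that respects both.

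**Algorithm 1: Bisect.** The input is a pair of anchors at times $t_0<t_1$. Let $\ell=t_1-t_0$.

1. If $\ell\le\ell_0$, enumerate all itineraries and test each by a flow computation. Return a segment if one exists, and fail otherwise.
2. Set $t=\lfloor(t_0+t_1)/2\rfloor$, $\delta=\lfloor\ell/\ell_0\rfloor$, and $w_t=J\delta+2$.
3. For every state at time $t$ and every vector $y$ listed by Algorithm 2, form the anchor with radius $w_t$ and recurse on both halves. If both calls succeed, return their concatenation.
4. If no choice succeeds, fail.

CGB calls Bisect for every pair of an initial and a final anchor.

### B. Time-Expanded Networks and Cut Functions

Fix a call with $\ell>\ell_0$ and a state at its midpoint $t$. Write $O=O_t$. The *unreserved network* of the right half is a time-expanded network [8] that ignores the states between $t$ and $t_1$.

- Each vertex-time pair has an entry node and an exit node, joined by a unit arc. Layers $t$ and $t_1$ contain only open vertices. The other layers contain all of $V$.
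- Each wait or move is a unit arc from an exit node to an entry node of the next layer.
- If the anchor at $t_1$ has vector $y_1$ and radius $w_1$, the exit nodes of that layer have demands $y_1$ and are joined by two-way links of capacity $w_1$. For a final anchor, they instead have unit arcs to one node of demand $m$.

The entry nodes of layer $t$ are the *terminals*, which we identify with $O$. The network of the left half is defined in the same way with time reversed.

An itinerary through the three given states defines a *reserved network* for each half. It is obtained by deleting the vertex arcs of nonopen vertices and the move arcs opposite to assigned-agent moves. Each half loses at most

$$
r:=2p\ell\le k\delta
$$

unit arcs. The inequality holds because $\delta\ge\ell/(2\ell_0)$.

The *value* of a node set is the capacity leaving it plus the demand inside it. This is a submodular function. The *cut function* of a network assigns to $X\subseteq O$ the least value of a node set whose terminals are exactly $X$. It is integer-valued, computable by a minimum cut, and submodular, as one sees by taking the union and intersection of two minimizers.

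For half $j\in\{1,2\}$, let $\varphi_j$ be the unreserved cut function and $\psi_j\le\varphi_j$ the reserved one. CGB knows $\varphi_j$ but not $\psi_j$.

Adding links of capacity $w$ among the terminals adds $wb$ to a cut function. By (F1), a vector $y$ of total $m$ therefore satisfies

$$
y(X)\le\psi_j(X)+wb(X)\quad\text{for all }X\subseteq O \tag{1}
$$

if and only if half $j$ of the itinerary carries a flow respecting both its outer anchor and the midpoint anchor $(y,w)$.

### C. Interval-Cut Branching

Call $X\subseteq O$ *simple* if $b(X)\le k$. A set is determined by its cut links and by whether it contains the first vertex of each component. There are thus at most $(N+1)^k2^{p\Delta}$ simple sets.

An *interval cut* is a triple $(X^-,X^+,\gamma)$, where $X^-\subseteq X^+$ are simple and $\gamma$ is an integer in $[-r,r]$. It represents the guess that reservations lower the cut function by at least $\gamma$ on every simple set between $X^-$ and $X^+$. For a family $\mathcal F$ of interval cuts and a simple set $X$, put

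$$
\varphi^{\mathcal F}(X)=\varphi(X)-\max\bigl(\{0\}\cup\{\gamma:(X^-,X^+,\gamma)\in\mathcal F,\ X^-\subseteq X\subseteq X^+\}\bigr).
$$

For other sets, put $\varphi^{\mathcal F}(X)=\varphi(X)$.

CGB also guesses the number $m_K$ of unassigned agents in each component $K$ of $G[O]$. Define

$$
\mathcal Y=\{y\in\mathbb R^O: y(K)=m_K\text{ for all }K\},
$$

$$
Q(w,\mathcal F_1,\mathcal F_2)=\{y\in\mathcal Y: y(X)\le\varphi_j^{\mathcal F_j}(X)+wb(X)\text{ for all }X\text{ and }j=1,2\}.
$$

**Algorithm 2: Midpoints.** For every choice of integers $0\le m_K\le|K|$ with sum $m$, do the following.

1. Let $Z$ consist of one $0/1$ vector in $\mathcal Y$.
2. Run rounds $\rho=0,\dots,J-1$. In round $\rho$, take every $z$ that was in $Z$ at the start of the round and every pair $\mathcal F_1,\mathcal F_2$ of at most $2k+1$ interval cuts each. If $Q(\rho\delta,\mathcal F_1,\mathcal F_2)$ is nonempty, add the Euclidean projection of $z$ onto it to $Z$.
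3. For each $z\in Z$, list the integer vector whose prefix sums in each component are those of $z$ rounded down.

### D. Plan Recovery

Suppose that Bisect succeeds. At each interior anchor, insert

$$
L_t=\lceil4\Delta w_t/\eta\rceil
$$

steps in which the state does not change. Along the extended itinerary, compute an integral min-cost flow with one unit from each vertex of $\hat S$, unit vertex capacities, and unrestricted endpoints. This flow may use ordinary arcs at cost zero and bypasses at cost one. Lemma 4 turns each bypass into *exchange steps*, in which an assigned and an unassigned agent trade adjacent vertices while all others wait. Lemma 5 makes these steps conflict-free.

### E. Theoretical Analysis

**Proposition 1 (Representation).** *If a feasible plan meets the deadlines, then a segment exists between some initial anchor and some final anchor.*

*Proof.* In each step of the plan, the moves of all agents form vertex-disjoint directed cycles and maximal directed paths. The last vertex of such a path is free before the step, and its first vertex is free afterward. Place a token, called a *hole*, on each initially free vertex. In each step, let the hole at the end of a path jump to its beginning, and let the other holes stay. From time $t$ onward, a hole remains in one component of $G_t$.

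The graph $G_T$ has at most $n\Delta$ components. In each, mark $q$ of the holes present at time $T$, or all of them if there are fewer. The positions of these holes define the marked vertices at all times.

Suppose that a component $K$ of $G_t$ contains an unmarked hole at time $t$. That hole ends in a component of $G_T$ inside $K$, together with $q$ marked holes. Those holes were also in $K$ at time $t$. Thus $K$ contains at least $q$ marked vertices at time $t$.

We now construct the perfect matching for the step from $t$ to $t+1$. On a cycle, or on a path ending at a marked hole, use the moves of the unassigned agents. On a path ending at an unmarked hole, no vertex is marked at either time. For each train $v_0\to\dots\to v_d$ within it, $v_d$ is open only before the step, $v_0$ is open only afterward, and the interior vertices are open at neither time. Match $v_d$ to $v_0$, which is a bypass by the preceding paragraph. Every remaining open vertex is open at both times and is matched to itself.

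The states therefore form an itinerary. The unassigned agents of the plan use only ordinary arcs and provide the flow. ∎

In the next two lemmas, $\varphi$ and $\psi$ belong to the same half.

**Lemma 1 (Monotone decomposition).** *There are functions $\alpha,\beta:2^O\to\{0,\dots,r\}$, both nondecreasing under inclusion, such that $\varphi-\psi=\alpha-\beta$.*

*Proof.* Delete the reserved arcs one at a time. Just before deleting $e=(u,v)$, consider the current network with the capacity of $e$ changed to $1/2$. Let $S_e(X)$ be an inclusion-minimal node set of least value in this network among those with terminal set $X$.

Let $X\subseteq X'$, $S=S_e(X)$, and $S'=S_e(X')$. The sets $S\cap S'$ and $S\cup S'$ have terminal sets $X$ and $X'$. By submodularity, both are minimizers. Minimality gives $S\subseteq S'$, so $S_e$ is monotone.

All other data are integral. Suppose that, when $e$ has capacity one, it leaves some minimizer for $X$. Then it leaves every minimizer at capacity $1/2$, and deleting it lowers the cut function by one. Otherwise, it leaves no minimizer at capacity $1/2$, and deleting it changes nothing. The decrease caused by $e$ is therefore

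$$
\mathbf 1\{u\in S_e(X)\}-\mathbf 1\{u,v\in S_e(X)\}.
$$

Both indicators are nondecreasing in $X$. Summing each over the deleted arcs defines $\alpha$ and $\beta$. ∎

**Lemma 2 (Interval cuts along a chain).** *Let $\mathcal C$ be a chain under inclusion of sets $X\subseteq O$ with $b(X)\ge1$. Some family $\mathcal F$ of at most $2k+1$ interval cuts satisfies*

$$
\psi\le\varphi^{\mathcal F}\ \text{ on all sets},\qquad
\varphi^{\mathcal F}\le\psi+\delta b\ \text{ on }\mathcal C .
$$

*Proof.* Group the simple members of $\mathcal C$ by the value of $\lfloor(\alpha(X)+\beta(X))/\delta\rfloor$. Since $\alpha+\beta\le2r\le2k\delta$, there are at most $2k+1$ groups. For a group with smallest member $X^-$ and largest member $X^+$, take the interval cut with $\gamma=\alpha(X^-)-\beta(X^+)$.

Every set $X$ between $X^-$ and $X^+$, whether or not it belongs to $\mathcal C$, satisfies

$$
\varphi(X)-\gamma-\psi(X)=\bigl(\alpha(X)-\alpha(X^-)\bigr)+\bigl(\beta(X^+)-\beta(X)\bigr).
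$$

By monotonicity, the right side is nonnegative and at most $(\alpha+\beta)(X^+)-(\alpha+\beta)(X^-)<\delta$. Together with $\psi\le\varphi$, this proves the first inequality. It also proves the second for simple members of $\mathcal C$. Any other member has $\varphi(X)-\psi(X)\le r\le k\delta<\delta b(X)$. ∎

Now fix a segment between the two anchors that passes through the given midpoint state. By (F1), we may take its flow to be integral. Let $y^*\in\{0,1\}^O$ be its midpoint occupancy, and let $\mathcal Y$ have the component totals of $y^*$. Define

$$
P(w)=\{y\in\mathcal Y: y\text{ satisfies (1) for }j=1,2\}.
$$

These polyhedra grow with $w$ and contain $y^*$. Distances below are Euclidean.

**Lemma 3 (Progress in one round).** *For every $z\in\mathcal Y$ and $w\ge0$, there are families $\mathcal F_1,\mathcal F_2$ of at most $2k+1$ interval cuts each such that $Q=Q(w,\mathcal F_1,\mathcal F_2)$ is nonempty and the projection $z'$ of $z$ onto $Q$ satisfies*

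$$
\operatorname{dist}(z,P(w+\delta))^2+\operatorname{dist}(z',P(w+\delta))^2\le\operatorname{dist}(z,P(w))^2. \tag{2}
$$

*Proof.* Let $\bar z$ be the projection of $z$ onto $P(w+\delta)$. The optimality conditions give

$$
z-\bar z=\kappa+\sum_{j=1}^2\sum_X\lambda_{j,X}\mathbf 1_X . \tag{3}
$$

Here $\kappa$ is constant on each component, $\lambda\ge0$, and $\lambda_{j,X}>0$ only if the constraint for $(j,X)$ is tight at $\bar z$.

We apply standard uncrossing [16]. Since $\psi_j+(w+\delta)b$ is submodular, its tight sets are closed under union and intersection. For each $j$, keep $\sum_X\lambda_{j,X}$ and $\sum_X\lambda_{j,X}\mathbf 1_X$ fixed, and choose the multipliers to maximize $\sum_X\lambda_{j,X}|X|^2$. The support is then a chain, because moving weight from two incomparable sets to their union and intersection would increase this sum. Absorb the members with $b(X)=0$ into $\kappa$, and call the remaining chain $\mathcal C_j$.

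Choose $\mathcal F_j$ for $\mathcal C_j$ by Lemma 2. The first inequality of that lemma gives $P(w)\subseteq Q$. The second gives, for $y\in Q$ and $X\in\mathcal C_j$,

$$
y(X)\le\psi_j(X)+(w+\delta)b(X)=\bar z(X).
$$

Since $y$ and $\bar z$ have equal component totals, (3) yields $\langle z-\bar z,\,y-\bar z\rangle\le0$. Hence $\|z-y\|\ge\|z-\bar z\|$ for all $y\in Q$, and in particular for $y=z'$.

Let $\hat z$ be the projection of $z$ onto $P(w)$. It lies in the convex set $Q$, so

$$
\|z-\hat z\|^2\ \ge\ \|z-z'\|^2+\|z'-\hat z\|^2\ \ge\ \|z-\bar z\|^2+\|z'-\hat z\|^2 .
$$

As $\hat z\in P(w+\delta)$, this implies (2). ∎

**Proposition 2 (Midpoint list).** *Algorithm 2 lists an integer vector in $P(J\delta+2)$.*

*Proof.* Consider the correct component totals. The starting vector has squared distance at most $N$ from $y^*\in P(0)$. One of the two terms on the left of (2) is at most half the right side, and the algorithm keeps both $z$ and $z'$. By induction, after $\rho$ rounds some $z\in Z$ has $\operatorname{dist}(z,P(\rho\delta))^2\le N/2^\rho$.

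After $J$ rounds this is at most $1/N$, so $z$ is within $\ell_1$-distance one of a point of $P(J\delta)$. Their difference lies in $W(1)$. Rounding preserves the component totals and changes $z$ by another vector in $W(1)$. Every $u\in W(2)$ has $u(X)\le2b(X)$, so the listed vector lies in $P(J\delta+2)$. ∎

**Proposition 3 (Bisection).** *Bisect succeeds whenever a segment exists between its input anchors. In any result for $[0,T]$, the interior radii satisfy $\sum_tw_t\le\theta T$. All calls made by CGB together take time $2^{\mathrm{poly}(p,\Delta,1/\theta,\log(NT))}$.*

*Proof.* The first claim follows by induction on $\ell$. The base case is exhaustive. Otherwise, Proposition 2 and (1) provide a listed anchor for which both halves have segments.

There are at most $\lceil\log_2(2T)\rceil$ splitting levels, and the intervals on one level have total length at most $T$. A split of length $\ell$ creates a radius of at most $(J+2)\ell/\ell_0$. The choice of $\ell_0$ gives the second claim.

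There are at most $(N+1)^p$ states at each time, so a base case tests $N^{O(p\ell_0)}$ itineraries. An interval cut is described by $O((k+p\Delta)\log(Nr))$ bits. Algorithm 2 therefore creates at most

$$
2^{O(Jk(k+p\Delta)\log(Nr))} \tag{4}
$$

vectors.

By (F1), each $Q$ is described by flows in the two unreserved networks with added links, the component totals, and two inequalities per simple set. Projection onto it is a convex quadratic program, so (F2) applies. Each result is also the orthogonal projection onto an affine space defined by independent $0/1$ rows and integer right-hand sides. A round thus multiplies the common denominator by a Gram determinant of at most $N^N$, and encoding lengths stay polynomial.

The recursion has depth $O(\log(2T))$. Its branching factor is at most twice the number of states times (4). This proves the time bound. ∎

A discontinuity cannot always be removed by a short wait, because an agent may need a long time to cross an empty region. The next proof avoids this delay by mixing in a small flow that occupies every open vertex.

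**Lemma 4 (Recovery).** *If Bisect succeeds on $[0,T]$, plan recovery yields a plan that follows the itinerary with at most $\zeta T$ inserted steps of unchanged state and at most $\zeta T$ inserted exchange steps. The exchanges are its only conflicts. An exchange inserted between times $t$ and $t+1$ lies in a component of $G_t$ with at least $q$ free vertices.*

*Proof.* We first exhibit a cheap fractional flow. Sending one unit along every arc of the perfect matchings gives a *full flow*. It has occupancy one at every open vertex and uses at most $nT$ bypasses. Take $\eta$ times the full flow plus $1-\eta$ times the segment flows. All occupancies of open vertices then lie in $[\eta,1]$, and the cost is at most $\eta nT$.

At an interior anchor, let $x^-$ and $x^+$ be the occupancies of the two adjacent segments. Then $x^+-x^-\in W(2w_t)$. In each of the $L_t$ inserted steps, change the occupancy by $(1-\eta)(x^+-x^-)/L_t$, routing this change on the spanning trees.

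A rooted subtree is an interval of the preorder, so its total is a difference of two prefix sums. Each tree edge therefore carries at most $4w_t/L_t\le\eta/\Delta$ in one step. Every open vertex holds at least $\eta$, so it can supply all its outgoing tree edges at once while the remainder waits. The new occupancy is a convex combination of two vectors in $[\eta,1]^{O_t}$. Each inserted step is thus valid.

The resulting flow is conserved throughout and has initial occupancy one on $\hat S$. Decompose it into paths and keep those starting in $\hat S$. By (F1), the integral flow of Section III-D exists and uses at most $\eta nT$ bypasses. If two unassigned agents cross an edge in opposite directions, let both wait and trade their remaining paths. Ordinary arcs now cause no conflict.

Suppose that the step from $t$ to $t+1$ uses the bypass of a train $v_0\to\dots\to v_d$. The same $d+1$ agents occupy these vertices before and after the step. Just before the step, exchange the unassigned agent at $v_d$ successively with the agents at $v_{d-1},\dots,v_0$. Let all $d+1$ agents wait during the step itself. No other agent uses their vertices at either time.

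Since $d\le n$, this inserts at most $\eta n^2T=\zeta T$ exchanges. During each of them, the marked vertices of time $t$ are free, and at least $q$ lie in the train's component. Finally, Proposition 3 gives

$$
\sum_tL_t\le\frac{5\Delta}{\eta}\sum_tw_t\le\zeta T. \qquad∎
$$

Only the following lemma uses the corridor length. Put

$$
\Lambda=(c+1)\bigl(\Delta(n+2)+1\bigr),\qquad q_0=2\Delta(\Lambda+2).
$$

**Lemma 5 (Conflict-free exchange).** *Let $H$ be a component of $G_t$ with at least $q_0$ free vertices. Two agents on adjacent vertices $u,v$ of $H$ can be exchanged by at most $q_0^2$ conflict-free steps within $H$, with every other agent restored to its position.*

*Proof.* The graph $H-\{u,v\}$ has at most $2\Delta$ components. One of them, $K$, has at least $\Lambda+2$ free vertices. By symmetry, assume that $K$ contains a neighbor $v_1$ of $v$.

The graph $K$ is a component of $G$ minus at most $n+2$ vertices. Hence at most $\Delta(n+2)$ of its vertices have smaller degree in $K$ than in $G$. Removing these from a path whose vertices have degree at most two in $K$ leaves at most $\Delta(n+2)+1$ corridors. Such a path thus has at most $\Lambda-1$ vertices.

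It follows that $K$ is neither a path nor a cycle, and so has a vertex of degree at least three. Take a shortest path $v_1,\dots,v_s$ in $K$ to a nearest such vertex. Then $s\le\Lambda$, and $v_s$ has two neighbors $e,f\in K$ off the path. Let $Y=\{v_1,\dots,v_s,e,f\}$, so $|Y|\le\Lambda+2$.

First empty $Y$ by moves within $K$. If a vertex $o\in Y$ is occupied, some free vertex of $K$ lies outside $Y$. Take a shortest path from $o$ to a nearest one. Let $h_1,\dots,h_j$ be the free vertices on this path, in order, and put $h_0=o$. All but $h_j$ lie in $Y$, so $j\le|Y|$. For $i=1,\dots,j$, advance all agents between $h_{i-1}$ and $h_i$ in one step, which frees $h_{i-1}$ and fills $h_i$. The net effect is to free $o$ and fill $h_j$. Repeating this empties $Y$ within $(\Lambda+2)^2$ steps.

Now move the agent at $v$ to $e$ and the agent at $u$ to $f$. Then move the first to $u$ and the second to $v$. This takes $4s+6$ steps. Finally, reverse the emptying moves. The total is at most $2(\Lambda+2)^2+4(\Lambda+2)\le q_0^2$. ∎

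**Theorem 1 (Approximate deadlines).** *Let $0<\varepsilon\le1$. CGB either correctly reports that no feasible plan meets the deadlines, or returns a plan with $t_i^{\mathrm{last}}\le D_i+\varepsilon T$ for every $i$. It can be run with either of two guarantees.*

*(a) The plan is conflict-free, and the time is $2^{\mathrm{poly}(n,\Delta,c,1/\varepsilon,\log(NT))}$.*

*(b) The plan has no vertex conflict and at most $\varepsilon T$ edge conflicts, each between an assigned and an unassigned agent. The time is $2^{\mathrm{poly}(n,\Delta,1/\varepsilon,\log(NT))}$.*

*Proof.* If every call on $[0,T]$ fails, Propositions 1 and 3 show that no feasible plan meets the deadlines. Otherwise, apply Lemma 4.

For (b), take $q=0$ and $\zeta=\varepsilon/2$. At most $2\zeta T=\varepsilon T$ steps are inserted, and each exchange is one edge conflict.

For (a), take $q=q_0$ and $\zeta=\varepsilon/(2q_0^2)$, and replace each exchange using Lemma 5. At most $\zeta T+\zeta q_0^2T\le\varepsilon T$ steps are inserted.

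In both cases, steps inserted after itinerary time $t$ move agents only within $G_t$. Agent $a_i$ therefore stays at $g_i$ from the moment corresponding to itinerary time $D_i$. That moment is at most $D_i+\varepsilon T$. Recovery takes time polynomial in $N$ and $T$, so Proposition 3 gives the running times. ∎

**Theorem 2 (Approximation scheme for SST).** *Let $0<\varepsilon\le1$, and let the number of unassigned agents be arbitrary.*

*(a) In deterministic time $2^{\mathrm{poly}(n,\Delta,c,1/\varepsilon,\log N)}$, one can either determine that a MAPF-UA instance is infeasible or compute a feasible plan with $\mathrm{SST}\le(1+\varepsilon)C^*$. For fixed $n,\Delta,c,\varepsilon$, the time is $2^{O(\log^7N)}$.*

*(b) For a feasible instance with any corridor length, one can compute in deterministic time $2^{\mathrm{poly}(n,\Delta,1/\varepsilon,\log N)}$ a plan with $\mathrm{SST}\le(1+\varepsilon)C^*$, no vertex conflict, and at most $\varepsilon C^*$ edge conflicts.*

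*Proof.* If $s_i=g_i$ for all $i$, let every agent wait. Otherwise, take $C=1,2,\dots$ up to the polynomial bound in (F3). For each of the at most $(C+1)^n$ deadline vectors with sum $C$, apply the corresponding part of Theorem 1 with accuracy $\varepsilon/n$. Return the first plan found.

If the instance is feasible, the last-arrival times of an optimal plan form one of these vectors. The search then stops with $T\le C\le C^*$, and

$$
\mathrm{SST}\le C+\varepsilon T\le(1+\varepsilon)C^*.
$$

The conflict bound in (b) follows from $T\le C^*$. In (a), every returned plan is feasible, so the search fails exactly on infeasible instances.

For fixed parameters, $J=O(\log N)$ and $k=O(\log^2N)$. The exponent in (4) is then $O(\log^6N)$, and the recursion has depth $O(\log N)$. ∎

Using equal deadlines gives the same scheme for the assigned-agent makespan. In part (a), one call to the flow oracle of [2] also minimizes unassigned-agent movement for the returned assigned-agent paths, without changing SST.

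## IV. Conclusion

The asymmetry between assigned and unassigned agents yields a worst-case guarantee. On bounded-degree graphs with short corridors, the service time of polylogarithmically many assigned agents can be approximated to any fixed accuracy in quasi-polynomial time, at any density of unassigned agents. The reason is that reservations have bounded total effect along every chain of cuts, so a few rounds of interval cuts suffice to separate the two halves of a plan.

The result has three limits. First, the running time is far from practical, and we do not obtain a polynomial-time scheme. Second, with arbitrarily long corridors our quasi-polynomial guarantee permits a few edge conflicts, because an exchange deep in a corridor may be expensive or impossible. Third, unassigned-agent movement is optimal only for the selected assigned-agent paths.
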